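# The Price of Memory in Behavior Policy Design: Tight Bounds When Environment Steps Are Counted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-minimizing behavior policies reduce the number of episodes needed for unbiased Monte Carlo policy evaluation. When episodes differ in length, the number of environment steps is governed instead by the variance times the expected episode length. We determine how far such policies can be improved under this criterion. For horizon $T$, the variance-optimal policy can need $\Omega(T)$ times as many steps as on-policy sampling. No better Markov formula closes the gap to the optimum: the worst-case ratio between the best Markov policy and the best history-dependent policy is exactly $T/2$. We then find the trade-off for policies with $K$ memory states. Up to logarithmic factors, the worst-case ratio is $\max\{1,T/K\}$ in general. It is $\max\{1,T/K^2\}$ when rewards are nonnegative and the irreducible relative variance is at least inverse polynomial in $T$. In particular, $\Theta(T)$ memory states are necessary and sufficient for a constant-factor guarantee on all instances. The lower bounds hold even when the model is known exactly.

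## 1. Introduction

Many sequential decision problems end at a random time: an inventory sells out, a patient is discharged, or a robot falls. Evaluating a policy in such a system costs time or money at every step. A sampling design should therefore be judged by the number of steps it needs.

Liu, Chen, Ma, and Zhang (2023), hereafter LCMZ, derive a closed-form behavior policy $\mu^*$ that minimizes the variance of per-decision importance sampling. They also give a one-step version $\hat\mu$ that can be learned offline. Both policies are Markov, and their guarantees count episodes. In their experimental appendix, LCMZ point out that a behavior policy may lengthen episodes, and they check empirically that their savings persist when steps are counted.

This paper studies the worst case of that issue. For variance alone, the past only rescales the remaining problem, so a Markov policy is optimal. Once steps are counted, the importance weight accumulated so far determines whether a long continuation is worth its cost. The behavior policy then needs memory, even though the environment and the target policy are Markov. Our contributions are the following.

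1. **Exact price of Markov design.** In the worst case, the best Markov behavior policy needs exactly $T/2$ times as many steps as the best history-dependent one. One bit of memory can realize this entire gap (Theorem 4.2).
2. **General memory trade-off.** With $K\le T$ memory states, the worst-case ratio is $T/K$ up to a factor logarithmic in $T/K$ (Theorem 5.1).
3. **Memory trade-off under noise.** With nonnegative rewards and non-negligible irreducible variance, the ratio falls to $\max\{1,T/K^2\}$ up to logarithmic factors, and no further (Theorem 6.1).

**Roadmap.** Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 treats Markov policies. Sections 5 and 6 establish the two trade-offs, and Section 7 concludes. The technical lemmas are proved in the Appendix.

## 2. Related Work

**Behavior Policy Design.** Hanna et al. (2017) search for a low-variance behavior policy by gradient descent. Liu and Zhang (2024) and LCMZ give closed forms, and Liu et al. (2025) optimize a control variate jointly with the policy.

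The closest work with a cost is Chen et al. (2025). With unit step costs and zero tolerance, their constrained policy has no more variance and no greater expected length than the target policy. All of these designs are Markov, so Theorem 4.2 limits each of them. Methods that couple different episodes, such as that of Zhong et al. (2022), lie outside our model.

**Cost-Aware Simulation.** Variance times expected cost is the classical efficiency criterion (Hammersley and Handscomb 1964, Glynn and Whitt 1992). Stopping a path according to its accumulated weight is the established technique of Russian roulette; see Vorba and Křivánek (2016) and Rath et al. (2022). That the past can matter is thus not new. To our knowledge, neither the worst-case value of using it nor the memory required has been determined before.

**Small-Memory Computation.** Our upper bounds use approximate Pareto sets (Papadimitriou and Yannakakis 2000, Diakonikolas and Yannakakis 2008) and defensive mixtures (Hesterberg 1995).

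Our lower bounds reduce to read-once branching programs. Lemma 5.3 is a converse to the one-sided approximations of threshold functions used by Meka and Zuckerman (2013). Lemma 6.3 concerns the coin problem. The reduction to monotone programs goes back to Brody and Verbin (2010), and the cube-root threshold is due to Braverman et al. (2021). We use that lemma only as a tool, and we prove the small-probability form that we need.

## 3. Background

An *instance* is a finite MDP with horizon $T\ge2$ and a Markov target policy $\pi$. Rewards $r_t(s,a)$, transitions, and available actions may depend on time and state. An episode starts in a nonterminal state. It ends after $L\in\{1,\dots,T\}$ actions, either at the horizon or on reaching a terminal state.

Let $v_t$ and $q_t$ be the value functions of $\pi$, and let $J=\mathbb E[v_0(S_0)]$. Let $\omega_t(s,a)$ be the conditional variance of $v_{t+1}(S_{t+1})$. Values and variances are zero once the episode has ended. Following LCMZ, define
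$$
u_t(s,a)=q_t(s,a)^2+\omega_t(s,a)+\mathbb E[V^*_{t+1}(S_{t+1})\mid s,a],
$$
$$
V_t^*(s)=\Big(\sum_a\pi_t(a|s)\sqrt{u_t(s,a)}\Big)^2-v_t(s)^2 .
$$
Their policy $\mu_t^*\propto\pi_t\sqrt{u_t}$ has conditional variance $V^*_t$. Their policy $\hat\mu$ replaces $u_t$ by the second moment of the on-policy return.

A *$K$-state behavior policy* carries a memory $M_t\in\{1,\dots,K\}$. It draws $M_0$ given $S_0$, draws $A_t\sim\mu_t(\cdot|S_t,M_t)$, and draws $M_{t+1}$ given $(t,S_t,M_t,A_t,S_{t+1})$. Markov policies are the case $K=1$, and large $K$ covers every history-dependent policy. As in LCMZ, an action may receive probability zero only if $\pi_t(a|s)u_t(s,a)=0$.

The estimator is
$$
Y=\sum_{t<L}\rho_{0:t}R_{t+1},\qquad \rho_t=\frac{\pi_t(A_t|S_t)}{\mu_t(A_t|S_t,M_t)},\qquad \rho_{i:j}=\prod_{t=i}^{j}\rho_t .
$$
Write $\sigma_\mu^2=\mathbb V(Y)$ and $\ell_\mu=\mathbb E_\mu[L]$. Mean squared error $\varepsilon^2$ requires $\lceil\sigma_\mu^2/\varepsilon^2\rceil$ independent episodes. As $\varepsilon\to0$, these use about $C(\mu)/\varepsilon^2$ steps, where
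$$
C(\mu)=\sigma_\mu^2\,\ell_\mu .
$$

Let $C_K$ be the infimum of $C$ over $K$-state policies, and let $C_\infty=\inf_KC_K$. The *price of memory* $\Phi(T,K)$ is the least number such that
$$
C_K\le\Phi(T,K)\,C_\infty\quad\text{on every instance of horizon }T.
$$
Logarithms are natural, and $c_1,c_2,\dots$ are positive absolute constants.

A *plan* $z$ at $(t,s)$ is a behavior policy with any finite memory, together with a current memory state. Let $V(z)$ be the variance of its estimator from time $t$ onward, and let $\ell(z)$ be its expected number of remaining steps.

**Lemma 3.1 (Variance Recursion).** *The estimator of every plan $z$ at $(t,s)$ has mean $v_t(s)$. If $z'$ is the random plan at the next step, then*
$$
V(z)=\mathbb E\big[\rho_t^2\big(q_t(s,A_t)^2+\omega_t(s,A_t)+V(z')\big)\big]-v_t(s)^2\ \ge\ V_t^*(s).
$$

*Proof.* We repeat the backward induction of LCMZ. The continuation has mean $v_{t+1}(S_{t+1})$ whatever the memory is, and omitted actions have $\pi_tq_t=0$. This gives the mean. The law of total variance gives the identity. Finally, $V(z')\ge V^*_{t+1}(S_{t+1})$, and Cauchy–Schwarz gives $\sum_{a:\mu_t>0}\pi_t^2u_t/\mu_t\ge(\sum_a\pi_t\sqrt{u_t})^2$. ∎

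Thus memory never reduces variance below that of $\mu^*$, and $1\le\Phi(T,K)\le T$. If $z_j$ is the plan at time $j$, conditioning on the past also gives
$$
\sigma_\mu^2=\mathbb V\Big(\sum_{t<j}\rho_{0:t}R_{t+1}+\rho_{0:j-1}v_j(S_j)\Big)+\mathbb E\big[\rho_{0:j-1}^2V(z_j)\big],\tag{1}
$$
$$
\ell_\mu=\mathbb E[L;\,L\le j]+\mathbb E[j+\ell(z_j);\,L>j].\tag{2}
$$

## 4. Step Cost of Markov Behavior Policies

Our examples have two ingredients. A *gate* is a state with two actions, *go* and *quit*, where quitting ends the episode. A *corridor* is a run of single-action states that lasts until the horizon.

**Example 4.1 (Fewer Episodes, More Steps).** Let every step pay $1$, and start in one of two equally likely states. The first is a gate from which $\pi$ enters a corridor with probability $1/T$. In the second, the environment enters the corridor with probability $1/T$ and otherwise ends the episode. Both states have value $J=\ell_\pi=2-1/T$.

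Here $\hat\mu=\mu^*$ goes with probability $1/J$, which removes all variance at the gate. Hence $\sigma^2_{\mu^*}=\sigma_\pi^2/2$, while $\ell_{\mu^*}\ge T/4$. The number of episodes is halved, yet $C(\mu^*)\ge (T/16)\,C(\pi)$.

A better Markov policy repairs this particular example. In general, none comes close to the optimum.

**Theorem 4.2 (Price of Markov Design).** *For every $T\ge2$, $\Phi(T,1)=T/2$. Moreover, $C_1/C_2$ comes arbitrarily close to $T/2$ on instances with at most two actions per state and rewards in $\{0,1\}$.*

We first record two facts that are used throughout. Suppose an episode must pass a fixed number of gates to reach a corridor. Generate the states and memory with *go* forced at every gate, and write $\mathbf E$ for expectation in this forced run. Let $D$ and $\Pi$ be the products of the *go* probabilities of $\mu$ and $\pi$, respectively. Then
$$
\ell_\mu\ge\max\{1,\ T\,\mathbf E[D]\}.\tag{3}
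$$
Suppose further that the only reward is paid by the last corridor state, and that it is an independent Bernoulli$(\epsilon)$ variable. Then
$$
(1-\epsilon)\,\epsilon\,\mathbf E[\Pi^2/D]\ \le\ \sigma_\mu^2\ \le\ \mathbb E[Y^2]=\epsilon\,\mathbf E[\Pi^2/D].\tag{4}
$$
The left side is the expected conditional variance due to that last reward.

*Proof of Theorem 4.2.* **Upper bound.** Take any $\mu$. We may assume $\sigma_\mu^2>0$, since otherwise $C(\mu^*)=0$. Put $y=\ell_\mu/\sigma_\mu^2$. For each initial state, fix the initial memory that minimizes $yV(z_0)+\ell(z_0)$. The resulting policy has $y\sigma^2+\ell\le2\ell_\mu$, so $\sigma^2\ell\le C(\mu)$ by the AM–GM inequality.

Keep its first action distribution and follow $\mu^*$ afterward. This policy is Markov, and its variance is no larger by Lemma 3.1. Only episodes of length at least $2$ are affected, so the expected length grows by a factor of at most $T/2$.

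**Lower bound.** The case $T=2$ is trivial, so let $T\ge3$. Fix $\epsilon\in(0,1/2]$ and an integer $m\ge1$. The instance is as follows.

- The episode starts at gate $s_i$, with $i$ uniform on $\{1,\dots,m\}$.
- Going from $s_i$ leads to gate $s'_i$ with probability $1-\epsilon$. With probability $\epsilon$ it *slips* to gate $s'_{i-1}$.
- Going from any $s'_j$ enters a corridor whose final reward is Bernoulli$(\epsilon)$.
- The target policy has $\pi(\text{go}|s_i)=\epsilon^{m-i}$ and $\pi(\text{go}|s'_j)=\epsilon^{j}$.

For the policies below, $D$ takes a deterministic value $D_{ij}$ on the path $(s_i,s'_j)$. Therefore $\mathbb E[Y^2]=\epsilon^{2m}Q$, where
$$
Q=\frac1m\sum_{i=1}^m\Big(\frac1{D_{i,i-1}}+\frac{\epsilon(1-\epsilon)}{D_{ii}}\Big).
$$

Consider the two-state policy that always passes the first gate and remembers whether it slipped. It passes the second gate surely after a slip, and with probability $\sqrt\epsilon$ otherwise. It has $Q\le1+\sqrt\epsilon$ and $\ell\le2+2T\sqrt\epsilon$.

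A Markov policy has $D_{ij}=f_ig_j$ with $f_i,g_j\in(0,1]$. Apply (3), and then AM–GM to each of the two averages. The products telescope:
$$
Q\ell\ \ge\ \Big(\frac1m\sum_{i}\frac1{f_ig_{i-1}}\Big)\Big(\frac{(1-\epsilon)T}{m}\sum_i f_ig_i\Big)\ \ge\ (1-\epsilon)T\Big(\frac{g_m}{g_0}\Big)^{1/m}.
$$
If $g_m\le\epsilon/(mT)$, the term containing $D_{mm}$ already gives $Q\ge(1-\epsilon)T$. In both cases $Q\ell\ge(1-\epsilon)T(\epsilon/(mT))^{1/m}$. By (4),
$$
\frac{C_1}{C_2}\ \ge\ \frac{(1-\epsilon)^2\,T\,(\epsilon/(mT))^{1/m}}{(1+\sqrt\epsilon)(2+2T\sqrt\epsilon)} .
$$
Let $m\to\infty$ and then $\epsilon\to0$. ∎

Taking $\epsilon=T^{-2}$ and $m=\lceil\log T\rceil$ already gives a gap of $\Omega(T)$ with $O(\log T)$ gates.

**Remark 4.3 (Control Variates).** The doubly robust correction at a single-action state is zero, and earlier corrections do not depend on the last reward. The lower bound in (4) therefore holds for the doubly robust estimator with any baseline. Markov policies equipped with optimal baselines suffer the same gap.

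## 5. Memory Trade-Off for General Instances

**Theorem 5.1 (General Trade-Off).** *Let $x=T/K$. Then $\Phi(T,K)\le e^x$, and for $x\ge1$,*
$$
c_1\,\frac{x}{\log(e+x)}\ \le\ \Phi(T,K)\ \le\ c_2\,x\log(e+x).
$$
*In particular, $\Phi(T,K)$ stays bounded if and only if $K=\Omega(T)$.*

### 5.1. Compressing a Behavior Policy

We reduce memory by repeatedly exchanging the current plan for an item on a short menu.

**Lemma 5.2 (Replacement).** *Fix $\mu$ and $1\le n\le T$. Let $\mathcal Z$ be a family of plans that contains those of $\mu$ and is closed under continuation. Suppose each nonterminal $(t,s)$ with $t<n$ has a menu of at most $K$ plans from $\mathcal Z$ with the following property. For every $z\in\mathcal Z$ at $(t,s)$, some random menu item $\tilde z$ satisfies*
$$
\mathbb E\,V(\tilde z)\le V(z)+e_t(s),\qquad t+\mathbb E\,\ell(\tilde z)\le\gamma_t\,(t+\ell(z)),\tag{5}
$$
*where $\gamma_t\ge1$. Then some $K$-state policy $\mu'$ satisfies*
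$$
\sigma_{\mu'}^2\le\sigma_\mu^2+\sum_{t<n}\mathbb E_{\mu'}\big[\rho_{0:t-1}^2e_t(S_t);\,L>t\big],\qquad \ell_{\mu'}\le\frac Tn\Big(\prod_{t<n}\gamma_t\Big)\ell_\mu .
$$

*Proof.* Start with $\mu$. At each time $t<n$, replace the current plan $z$ by $\tilde z$ before acting. From time $n$ onward, follow $\mu^*$. This defines $\mu'$, whose memory is an index into the current menu.

Now introduce the replacements one at a time, in chronological order. The replacement at time $j$ leaves the trajectory through $S_j$ unchanged, and that part already has its law under $\mu'$. By (1) and (2), the variance grows by at most the $j$th summand, and the length by a factor of at most $\gamma_j$. The final switch to $\mu^*$ does not increase the variance and multiplies the length by at most $T/n$. ∎

*Proof of the upper bounds in Theorem 5.1.* Let $\mathcal Z$ be the finite family of plans of $\mu$. At $(t,s)$, the quantity $t+\ell(z)$ lies in $[t+1,T]$. Split this range into $K$ geometric intervals of ratio $\gamma_t=(T/(t+1))^{1/K}$. From each interval that contains a plan, keep one of least variance. Then (5) holds with $e_t=0$. Since $n!\ge(n/e)^n$,
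$$
\Phi(T,K)\le\frac Tn\Big(\frac{eT}{n}\Big)^{n/K}\qquad(1\le n\le T).
$$
Taking $n=T$ gives $e^x$.

For $x\ge1$, put $\lambda=\log(e+x)$. If $K<\lambda$, then $\Phi\le T\le x\lambda$. Otherwise take $n=\lfloor K/\lambda\rfloor$. Then $T/n\le2x\lambda$ and $(2ex\lambda)^{1/\lambda}\le e^4$, so $\Phi\le2e^4x\lambda$. ∎

### 5.2. Linear Memory Is Necessary

A *program of width $k$* reads $n$ symbols in order and then accepts or rejects. After each symbol it occupies one of at most $k$ nodes, and its transitions may depend on time. A randomized program is a mixture of deterministic ones, as one sees by drawing all its random choices in advance.

**Lemma 5.3 (One-Sided Threshold Tests).** *Let $n\ge560^2k$ and $H=n/(140\sqrt k)$. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\Xi=\{-1,-1+\frac1n,\dots,1\}$. If a deterministic program of width $k$ accepts every input with $\sum_i\xi_i\ge H/2$, then it accepts with probability at least $1/4$.*

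The proof is in Appendix A.1.

*Proof of the lower bound in Theorem 5.1.* Put $\lambda=\log(e+x)$, $k=K+1$, and $n=\lceil560^2k\lambda\rceil$. We show that $\Phi\ge T/(64n)$. This is trivial unless $T\ge2n+3$.

Take $H$ and $\xi_i$ as in Lemma 5.3, and let $y=\sum_i\xi_i$. Let $\tau$ be the least multiple of $1/n$ that is at least $H/2$. Call an input *heavy* if $y\ge\tau$, which is equivalent to $y\ge H/2$. Define $B$ and $\sigma_0$ by
$$
B^{1/n}=2T|\Xi|^n,\qquad \sigma_0^2=B^{2(\tau-n)-1/n}.
$$
The instance is as follows.

- At time $0$, a single-action state pays $0$ or $2\sigma_0$ with equal probability.
- At times $1,3,\dots,2n+1$, the state is a fixed blank gate with $\pi(\text{go})=1$.
- At time $2i$, for $1\le i\le n$, the state is a gate labeled $\xi_i$ with $\pi(\text{go})=B^{\xi_i-1}$.
- At each gate, going pays $1/\pi(\text{go})-1$ and quitting pays $0$.
- The last gate leads to a corridor whose total reward is $1$.

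Every gate has value $1$, so $\omega_t=0$ throughout. At a gate whose *go* probabilities are $\pi$ and $\mu$, Lemma 3.1 reads $V(z)=(1/\mu-1)+(\pi^2/\mu)\,\mathbf E\,V(z')$. Unrolling this, with subscripts denoting partial products, gives
$$
\sigma_\mu^2=\sigma_0^2+\mathbf E\sum_t\Pi_{<t}^2\Big(\frac1{D_{\le t}}-\frac1{D_{<t}}\Big)\ \ge\ \sigma_0^2+\mathbf E\Big[\Pi^2\Big(\frac1D-1\Big)\Big].\tag{6}
$$
Equality holds if the policy can quit only at the last gate. Since $\Pi=B^{y-n}$, the ratio $\Pi^2/\sigma_0^2$ is at least $B^{1/n}$ on heavy inputs and at most $B^{-1/n}$ on all others.

An unrestricted policy can track $y$ and pass every gate before the last. It passes the last gate surely on heavy inputs, and with probability $1/T$ otherwise. Its variance is at most $2\sigma_0^2$. Hoeffding's inequality gives $\Pr(\text{heavy})\le e^{-H^2/(8n)}\le e^{-2\lambda}\le K/T$. Its expected length is thus at most $2n+3+K\le4n$, so $C_\infty\le8n\sigma_0^2$.

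Now let $\mu$ have $K$ states. If $\sigma_\mu^2\ge T\sigma_0^2$, then $C(\mu)\ge T\sigma_0^2$. Otherwise, (6) and $1/D-1\ge1-D$ give
$$
\sum_{\xi\text{ heavy}}\mathbf E[1-D\mid\xi]\ \le\ T|\Xi|^nB^{-1/n}=\tfrac12 .
$$
View $\mu$ as a randomized program of width $K+1$. Its node is the memory on arrival at a blank gate, or the fact that it has quit. It accepts on entering the corridor, which on input $\xi$ has probability $\mathbf E[D\mid\xi]$.

By a union bound, with probability at least $1/2$ the underlying deterministic program accepts every heavy input. Lemma 5.3 then gives $\mathbf E[D]\ge1/8$. By (3) and (6), $C(\mu)\ge T\sigma_0^2/8$. Hence $C_K/C_\infty\ge T/(64n)$. ∎

## 6. Memory Trade-Off under Irreducible Noise

The preceding instance has an extremely small optimal variance relative to $J^2$. Excluding this feature changes the answer. For $\beta\ge1$, call an instance *$\beta$-noisy* if its rewards are nonnegative and $\sigma_{\mu^*}^2\ge J^2/\beta$. Let $\Phi_\beta(T,K)$ be the price of memory over these instances.

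Any instance satisfying (4) with $\epsilon\le1/2$ is $1$-noisy. In particular, $\Phi_\beta(T,1)=T/2$.

**Theorem 6.1 (Trade-Off under Noise).** *For $T\ge3$, $K\ge1$, and $\beta\ge1$,*
$$
c_3\,\frac{T}{K^2\log^7T}\ \le\ \Phi_\beta(T,K)\ \le\ c_4\Big(1+\frac{T\log^2(2\beta T)}{K^2}\Big).
$$

When $\beta$ is at most polynomial in $T$, the memory needed for a constant factor is therefore $\sqrt T$ states, up to logarithmic factors.

### 6.1. Randomized Menus

Let $W_t(s)=V_t^*(s)+v_t(s)^2$ be the least attainable second moment. Randomizing among menu items makes the rounding loss second order.

**Lemma 6.2 (Short Menus).** *Let rewards be nonnegative, $1\le n\le T$, and $0<\eta<1$. At every $(t,s)$, some menu of $O(\sqrt n\log(2T/\eta))$ plans satisfies (5) for all plans, with $e_t(s)=\eta W_t(s)$ and $\gamma_t=1+2/n$.*

The proof is in Appendix A.2.

*Proof of the upper bound in Theorem 6.1.* Apply Lemmas 5.2 and 6.2 with $\eta=1/(2n(1+\beta))$. Since rewards are nonnegative, $Y$ is at least $\rho_{0:t-1}$ times the estimator from time $t$. Hence
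$$
\mathbb E_{\mu'}[\rho_{0:t-1}^2W_t(S_t)]\le\mathbb E_{\mu'}[Y^2]=\sigma_{\mu'}^2+J^2\le(1+\beta)\sigma_{\mu'}^2 .
$$
It follows that $\sigma_{\mu'}^2\le\sigma_\mu^2+\sigma_{\mu'}^2/2$, and so $C(\mu')\le2e^2(T/n)\,C(\mu)$.

The policy $\mu'$ uses at most $c_5\sqrt n\log(2\beta T)$ states. Take the largest $n\le T$ for which this is at most $K$. If there is no such $n$, the bound $\Phi_\beta\le T$ suffices. ∎

### 6.2. Square-Root Memory Is Necessary

We construct an instance whose step count is governed by a fair coin and whose variance is governed by a slightly biased coin. An efficient policy must tell the two coins apart.

**Lemma 6.3 (Coin Tests).** *Let $P(\theta)$ be the acceptance probability of a randomized program of width $k$ on $n$ independent Bernoulli$(\theta)$ bits. If $0<\delta\le1/4$, $\lambda\ge1$, and $1000\,kn\delta^3\lambda^2\le1$, then*
$$
P(\tfrac12+\delta)\le3P(\tfrac12)+e^{-\lambda}.
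$$

The proof is in Appendix A.3.

*Proof of the lower bound in Theorem 6.1.* Set
$$
\lambda=\log T,\quad k=2K+1,\quad n=\lceil8\cdot10^6k^2\lambda^7\rceil,\quad \delta=\sqrt{2\lambda/n},\quad \theta=\tfrac12+\delta .
$$
These values satisfy the hypotheses of Lemma 6.3. We show that $\Phi_1\ge T/(16(n+2))$, which is trivial unless $n<T$.

The first $n$ states are gates labeled by independent fair bits. The target policy has $\pi(\text{go}|1)=\sqrt\theta$ and $\pi(\text{go}|0)=\sqrt{1-\theta}$. The gates lead to a corridor whose final reward is Bernoulli$(1/2)$, so the instance is $1$-noisy.

Here $\Pi^2$ is the probability of the bit string under bias $\theta$. Writing $\mathbf E_\theta$ for the forced run with that bias, (4) becomes
$$
2^{-n-2}\,\mathbf E_\theta[1/D]\le\sigma_\mu^2\le2^{-n-1}\,\mathbf E_\theta[1/D].
$$

An unrestricted policy can count the ones and pass every gate before the last. It passes the last gate surely if the fraction of ones is at least $1/2+\delta/2$, and with probability $1/T$ otherwise. Under either coin, this test errs with probability at most $e^{-n\delta^2/2}=1/T$. Thus $\mathbf E_\theta[1/D]\le2$ and $\ell\le n+2$, so $C_\infty\le2^{-n}(n+2)$.

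A $K$-state policy is a program of width $2K+1$. Its node is the current bit and memory, or the fact that it has quit. Its acceptance probability is $P(\theta)=\mathbf E_\theta[D]$. Jensen's inequality, (3), and Lemma 6.3 give
$$
C(\mu)\ \ge\ 2^{-n-2}\,\frac{\max\{1,\,TP(1/2)\}}{3P(1/2)+1/T}\ \ge\ 2^{-n}\,\frac T{16}.\qquad ∎
$$

## 7. Conclusion

The closed-form policy of LCMZ is optimal in episodes, even among policies with memory. In environment steps, it and every other Markov design can be improved by a factor approaching $T/2$. Guaranteeing a constant factor of the optimum takes $\Theta(T)$ memory states in general, and about $\sqrt T$ under irreducible noise.

These are worst-case results for independent episodes and per-decision weights, and the hard instances use very small target probabilities. We have not optimized the constants or logarithms in Theorems 5.1 and 6.1. The compressed policies are built from the model, and learning them from offline data remains open.

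## Appendix A. Proofs

### A.1. Proof of Lemma 5.3

Let $y_t=\xi_1+\dots+\xi_t$. Let $\bar y_t$ be the largest sum among all length-$t$ prefixes that reach the program's current node. Then $\bar y_t$ takes at most $k$ values, and $\bar y_t\ge\bar y_{t-1}+\xi_t$. The excess $X_t=\bar y_t-y_t$ therefore starts at $0$ and is nondecreasing.

The program accepts whenever $\bar y_n\ge H/2$. Since $H\ge4\sqrt n$, Hoeffding's inequality gives $\Pr(y_n<-H/2)\le e^{-2}<1/4$. It thus suffices to prove $\Pr(X_n\ge H)\ge1/2$. Suppose this fails.

Define
$$
Z_t=y_t+\min\{X_t,H\},\qquad U_t=Z_{t-1}+\xi_t,\qquad d_t=\mathbb E[Z_t-U_t].
$$
We have $Z_t\ge U_t$ and $\sum_td_t\le H$. Put $d=2H/n$, so that $1/(2n)\le d\le1/4$. Call $t$ *good* if $d_t\le d$. At least $n/2$ indices are good. Primes will denote an independent copy of the whole process.

**Good steps force the two copies to be close.** Let $t$ be good. With probability more than $1/2$, we have $Z_t=\bar y_t$. By Markov's inequality, $\Pr(Z_t-U_t>4d)\le1/4$. So with probability at least $1/4$, $U_t$ lies in one of $k$ fixed intervals of length $4d$. Cauchy–Schwarz gives
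$$
\Pr(|U_t-U_t'|\le4d)\ge\frac1{16k}.
$$
This event requires $|Z_{t-1}-Z'_{t-1}|\le3$. Given $Z_{t-1}$, $Z'_{t-1}$, and $\xi'_t$, its probability is at most $(8dn+1)/(2n+1)\le5d$. Hence
$$
\Pr(|Z_{t-1}-Z'_{t-1}|\le3)\ge\frac1{80kd}=\frac n{160kH}.\tag{7}
$$

**The copies cannot be close that often.** Let $\psi(w)=w^2/10$ for $|w|\le5$, and $\psi(w)=|w|-5/2$ otherwise. This function is convex and $1$-Lipschitz, and $\psi(w)\le|w|$.

The increment $\xi_t-\xi_t'$ has mean zero, magnitude at most $2$, and variance at least $2/3$. Adding it to a fixed $w$ never lowers the expectation of $\psi$, and raises it by at least $1/15$ when $|w|\le3$. Passing from $U_t-U'_t$ to $Z_t-Z'_t$ lowers the expectation by at most $2d_t$. Summing over $t$ and using (7),
$$
\frac{n^2}{4800kH}-2H\ \le\ \mathbb E\,\psi(Z_n-Z_n')\ \le\ \sqrt{2n}+H\ \le\ 2H .
$$
Thus $H^2\ge n^2/(19200k)$. This contradicts $H^2=n^2/(19600k)$. ∎

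### A.2. Proof of Lemma 6.2

If $W_t(s)=0$, every estimator is nonnegative with mean zero, so it has variance zero. A single plan whose length is within $1/n$ of the infimum then suffices. Otherwise, rescale the rewards so that $W_t(s)=1$.

**Defensive plans.** We claim that for every plan $z$ and $0<\theta<1$, some plan $z^\theta$ satisfies
$$
V(z^\theta)\le1/\theta,\qquad \ell(z^\theta)\le\ell(z)+\theta T.\tag{8}
$$
Consider two laws on sequences of states, memories, and actions. The first is that of $z$. The second updates memory as $z$ does but draws actions from $\mu^*$. Mix them with weights $1-\theta$ and $\theta$.

The plan $z^\theta$ stores the whole sequence and draws each action from the conditional law of the mixture, using $\mu^*$ at null histories. Its action distributions are convex combinations of permitted ones, and the length bound is immediate.

For the variance, let $\hat r_j=r_j(2q_j-r_j)\ge0$ be the modified reward of LCMZ. Expanding the square shows that the second moment of any plan is
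$$
\sum_{j\ge t}\mathbb E_\mu[\rho_{t:j}^2\,\hat r_j(S_j,A_j)]=\sum_{j\ge t}\mathbb E_\pi[\rho_{t:j}\,\hat r_j(S_j,A_j)].
$$
On the right, actions follow $\pi$ and memory follows the plan. The change of measure is valid because every contributing history has $q>0$ throughout and is therefore covered. On such histories, the cumulative ratio of $z^\theta$ is at most $1/\theta$ times that of $\mu^*$. This proves (8).

**The menu.** Let $\mathcal P$ be the closure of the set of pairs $(V(z),\ell(z))$. For each $y>0$, fix a minimizer $(V_y,\ell_y)$ of $yV+\ell$ over $\mathcal P$. Comparing the optimality inequalities at two values of $y$ shows that $\ell_y$ is nondecreasing. Set
$$
\gamma=1+\frac1n,\qquad h=\frac1{3\sqrt n},\qquad y_-=\frac1{4n^2T},\qquad y_+=\frac{2T}\eta .
$$
Classify $y\in[y_-/2,y_+]$ by the pair $(\lfloor\log_{1+h}y\rfloor,\lfloor\log_{1+h}\ell_y\rfloor)$. Both coordinates are nondecreasing in $y$, so there are $O(\sqrt n\log(2T/\eta))$ classes. Keep the minimizer for one value of $y$ in each class, together with the minimizers for $y_-$ and $y_+$.

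We claim that for the pair $(V,\ell)$ of any plan and any $x>0$, some kept pair $(V',\ell')$ satisfies
$$
xV'+\ell'\le x(V+\eta/2)+\gamma\ell.\tag{9}
$$

*Case $x<y_-$.* Use the pair for $y_-$. By (8) with $\theta=1/(2nT)$, the left side is at most $y_-/\theta+\ell+\theta T=\ell+1/n\le\gamma\ell$.

*Case $x>y_+$.* Use the pair for $y_+$. Its optimality gives $y_+V'+\ell'\le y_+V+\ell$, and hence $V'\le V+T/y_+=V+\eta/2$. Add $x-y_+$ times the second inequality to the first.

*Case $y_-\le x\le y_+$.* Put $y=x/\gamma$, and let $y'$ be the kept value in its class. Optimality at $y'$ gives $V_{y'}-V_y\le(\ell_y-\ell_{y'})/y'$. Therefore
$$
(xV_{y'}+\ell_{y'})-(xV_y+\ell_y)\le(\ell_y-\ell_{y'})\Big(\frac x{y'}-1\Big)\le h\ell_y\Big(2h+\frac1n\Big)\le\frac{\ell_y}n .
$$
Thus $xV_{y'}+\ell_{y'}\le\gamma(yV_y+\ell_y)\le xV+\gamma\ell$, which proves (9).

By the separating hyperplane theorem, (9) implies that a convex combination of kept pairs is coordinatewise at most $(V+\eta/2,\ \gamma\ell)$. Finally, replace each kept pair by an actual plan within $\min\{\eta/2,1/n\}$ of it in both coordinates. Since $\ell\ge1$, this gives (5). ∎

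### A.3. Proof of Lemma 6.3

**Reduction to monotone programs.** We modify the program without decreasing $P(\frac12+\delta)-3P(\frac12)$. By averaging, we may take it to be deterministic. We then process its layers from first to last.

Suppose the nodes of the current layer are ordered by their likelihood ratio between the biased and fair coins. The likelihood ratio $\zeta$ of an outgoing edge is then nondecreasing in both its node and its bit. Let $a^+(v')$ and $a^-(v')$ be the acceptance probabilities from a next node $v'$ under the biased and fair coins. Redirect each edge to a node maximizing $\zeta a^+(v')-3a^-(v')$, breaking ties by a fixed enumeration. This cannot decrease the objective.

The values of $\zeta$ sent to a given node form an interval, and that node's likelihood ratio lies in its interval. Delete unreached nodes, order the rest by these intervals, and continue. In the last layer, accept exactly when the likelihood ratio exceeds $3$.

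Transitions are now nondecreasing in node and bit, and the accepting nodes form an upper set. Constant programs satisfy the lemma, so we assume the program is not constant.

**Notation.** Fix $\theta\in[1/2,3/4]$, and write $P=P(\theta)$ and $I=\log(1/P)$. Let $v_t$ be the random node in layer $t$. For a node $v$, define the following.

- $p_v$ is the probability of reaching $v$.
- $b_v$ is the probability of reaching $v$ or a higher node in its layer.
- $a_v$ is the probability of accepting from $v$.
- $f_0(v)$ and $f_1(v)$ are the acceptance probabilities from its two successors, and $\Delta_v=f_1(v)-f_0(v)$.

By monotonicity, $a$, $f_0$, and $f_1$ are nondecreasing within each layer, $\Delta_v\ge0$, and
$$
a_vb_v\le P.\tag{10}
$$
Differentiating in the bias of each bit gives $P'(\theta)=\sum_vp_v\Delta_v$. Here and below, sums run over the at most $kn$ nonfinal nodes with $\Delta_v>0$.

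Let $\varphi(w)=w\log w$. Since $\varphi''(w)=1/w$ and $\theta(1-\theta)/2\ge1/11$, for $0\le w_0<w_1$ we have
$$
\theta\varphi(w_1)+(1-\theta)\varphi(w_0)-\varphi\big(\theta w_1+(1-\theta)w_0\big)\ge\frac{(w_1-w_0)^2}{11\,w_1}.\tag{11}
$$

**First entropy bound.** The martingale $a_{v_t}$ starts at $P$ and ends in $\{0,1\}$. So $\mathbb E\,\varphi(a_{v_t})$ increases by $PI$ in total. Using (11) and $f_1(v)\le2a_v$,
$$
\sum_v\frac{p_v\Delta_v^2}{a_v}\le22\,PI.\tag{12}
$$

**Second entropy bound.** Let $\Psi_t=\int_0^1\varphi(\Pr(a_{v_t}>w))\,dw$, so that $\Psi_0=0$ and $\Psi_n=-PI$. Number the nodes of layer $t$ as $1,2,\dots$. For any nondecreasing $f$ with values in $[0,1]$, setting $f(0)=0$,
$$
\int_0^1\varphi(\Pr(f(v_t)>w))\,dw=\sum_{j\ge1}\big(f(j)-f(j-1)\big)\varphi(b_j).
$$
The right side is linear in $f$. Put $B_i(w)=\Pr(f_i(v_t)>w)$. Since $a=\theta f_1+(1-\theta)f_0$,
$$
\Psi_t=\int_0^1\big[\theta\varphi(B_1)+(1-\theta)\varphi(B_0)\big]dw,\qquad \Psi_{t+1}=\int_0^1\varphi\big(\theta B_1+(1-\theta)B_0\big)\,dw .
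$$
By (11), $\Psi_t-\Psi_{t+1}\ge\frac1{11}\int_0^1(B_1-B_0)^2/B_1\,dw$, where $0/0=0$.

The nodes with $f_0(v)\le w<f_1(v)$ have total mass $B_1-B_0$. Each of them satisfies $b_v\le B_1$ and $b_v-p_v\ge B_0$, so $p_v/b_v\le(B_1-B_0)/B_1$. The integrand is therefore at least the sum of $p_v^2/b_v$ over these nodes. A node $v$ is counted on a set of $w$ of length $\Delta_v$. Integrating and summing over layers gives
$$
\sum_v\frac{p_v^2\Delta_v}{b_v}\le11\,PI.\tag{13}
$$

**Conclusion.** Hölder's inequality, together with (10), (12), and (13), yields
$$
P'(\theta)=\sum_v\Big(\frac{p_v\Delta_v^2}{a_v}\Big)^{1/3}\Big(\frac{p_v^2\Delta_v}{b_v}\Big)^{1/3}(a_vb_v)^{1/3}\le7\,(kn)^{1/3}PI^{2/3}.
$$
Hence $-\frac{d}{d\theta}I^{1/3}\le\frac73(kn)^{1/3}$. Integrating and using the hypothesis,
$$
I(\tfrac12)^{1/3}\le I(\tfrac12+\delta)^{1/3}+\tfrac14\lambda^{-2/3}.
$$
If $P(\frac12+\delta)\le e^{-\lambda}$, the lemma holds. Otherwise $I(\frac12+\delta)\le\lambda$, and cubing gives
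$$
I(\tfrac12)-I(\tfrac12+\delta)\le\tfrac34+\tfrac3{16}+\tfrac1{64}<1 .
$$
Therefore $P(\frac12+\delta)\le3P(\frac12)$. ∎
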